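\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lor}{\operatorname{Lor}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Exact finite-dimensional description for finite unfrustrated networks of spiking neurons with Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite networks of quadratic integrate-and-fire neurons have exact firing-rate equations, within the class where each synapse modulates the mean input and the amplitude of a Cauchy white noise through smooth functions of the presynaptic phase. The Fourier modes of these functions turn the network into a signed graph, which we call unfrustrated if directed walks with common endpoints have equal signs. In an unfrustrated network, voltages that start out deterministic, or independent and Lorentzian, stay exactly Lorentzian. The noise-averaged firing rates and voltages of $N$ neurons then obey $N$ complex ordinary differential equations. This covers every graph and coupling strength, provided the noise amplitude is the harmonic conjugate of the mean input. Conversely, for a frustrated network without self-coupling, no finite-dimensional description captures the response to voltage pulses addressed to individual neurons. For all networks in the class we bound the error in the order parameters by a sum over pairs of walks of opposite signs. Finally, an exact reduction holds without any tuning for noise-free neurons with Lorentzian inputs whose gap junction currents are applied at discrete times.
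\end{abstract}
\maketitle

\section{Introduction}

Firing-rate equations are a basic tool of theoretical neuroscience, but they can rarely be derived from spiking neurons without approximation. The main exception rests on the Ott-Antonsen (OA) ansatz for phase oscillators~\cite{OA}, which carries over to theta neurons and to quadratic integrate-and-fire (QIF) neurons~\cite{LBS,MPR,Laing,Pietras19}. It states that a Cauchy-Lorentz distribution of voltages remains Lorentzian. This holds for Lorentzian heterogeneity and also for Cauchy white noise~\cite{TP,Tanaka,CM}. Building on~\cite{CP}, Pietras, Cestnik and Pikovsky~\cite{PCP} removed the restriction on the initial state and obtained an exact six-dimensional description.

These reductions need infinitely many neurons, each driven by a population average. So do recent extensions to finite voltages~\cite{Cestnik26} and to heavy-tailed weights~\cite{TZCL}, the latter also using a white-noise approximation. The Watanabe-Strogatz reduction~\cite{WS,PCP} allows a finite population, but only of identical, noise-free units with a common input. Otherwise, finite size has been treated approximately~\cite{KK}. For diffusions on general graphs there are sharp bounds on the distance to a system of independent particles~\cite{LYZ}, and they are small when individual connections are weak. This leaves open the case of a small circuit or a sparse graph, where neurons are strongly correlated.

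The goal of this paper is to decide when an exact reduction survives in this case. We consider $N$ neurons with
\begin{equation}
dv_j=\big[v_j^2-g_jv_j+\re q_j\big]dt+\im q_j\,dC_j,\qquad
q_j=I_j+i\gamma_j+\sum_{k=1}^N F_{jk}(v_k),
\label{eq:model}
\end{equation}
where the $C_j$ are independent Cauchy processes. The coupling functions $F_{jk}$ are smooth in the presynaptic phase. Their real parts give the mean synaptic input, and their imaginary parts the synaptic noise. Applying the Lorentzian ansatz to each neuron as if the neurons were independent gives
\begin{equation}
\dot w_j=w_j^2-g_jw_j+I_j+i\gamma_j+\sum_{k=1}^N F_{jk}(w_k),\qquad w_j=V_j+i\pi R_j,
\label{eq:fre}
\end{equation}
with $F_{jk}$ extended harmonically to the upper half-plane. Here $R_j$ and $V_j$ are the firing rate and the mean voltage of neuron $j$, averaged over the noise.

Our principal result is a dichotomy. If the network satisfies a sign condition, the absence of frustration, then Eq.~\eqref{eq:fre} is exact at every finite $N$ for deterministic or independent Lorentzian initial voltages (Theorem~\ref{thm:exact}). The condition holds on any graph when all $F_{jk}$ are holomorphic. This ties the noise of each synapse to its mean input, but leaves the weights and pulse shapes free. If the condition fails and there is no self-coupling, then no finite set of variables describes the response to individually addressed voltage pulses (Theorem~\ref{thm:converse}). Ordinary smooth pulses with purely additive noise fall on this second side. A single estimate (Theorem~\ref{thm:error}) connects the two cases and yields the equations of~\cite{PCP}, for smooth pulses and bounded times, with error $O(1/N)$.

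The closest precedent for exactness on an arbitrary graph is Lloyd's solution of a linear lattice model with Cauchy disorder~\cite{Lloyd}. That suitable holomorphic maps preserve Cauchy laws is also classical~\cite{Letac}, and it has been used for populations of M\"obius maps and flows~\cite{GTP,BT}. We use this mechanism for nonlinear recurrent networks whose units remain correlated.

In Section~\ref{sec:model} we specify the model, and in Section~\ref{sec:obs} we introduce the observables and define frustration. Section~\ref{sec:red} contains the reduction and its converse. Section~\ref{sec:stab} treats arbitrary initial states. In Section~\ref{sec:ex} we apply the theory to gap junctions, including a deterministic network that needs no tuning, and to global coupling. We discuss the results in Section~\ref{sec:disc}.

\section{Spiking neurons on a graph}
\label{sec:model}

\subsection{QIF and theta-neuron formulations}

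We write $v_j=\tan(\theta_j/2)$, so that a spike and the reset from $+\infty$ to $-\infty$ become a passage of $\theta_j$ through $\pi$. Throughout, $I_j(t)$ and $g_j(t)$ are real and continuous, $\gamma_j\ge0$, and each $F_{jk}$ is a $C^\infty$ periodic function of $\theta_k$ with $\im F_{jk}\ge0$. The noises satisfy $\av{e^{i\xi C_j(t)}}=e^{-t|\xi|}$ and are independent of the initial state.

A jump of $C_j$ of size $y$ shifts $v_j$ by $y\im q_j$, with $q_j$ taken just before the jump. The point $v_j=\infty$ is left in place. The resulting jump of the phase is smooth in $(\theta,y)$ and vanishes at $y=0$. Equation~\eqref{eq:model} therefore has a unique strong solution on the torus. It is a Markov process, and a Feller process when $I_j,g_j$ are constant~\cite[Ch.~6]{Applebaum}.

\subsection{Lorentzian distributions}

We identify the upper half-plane $\HH$ with the unit disc, boundaries included, by
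\[
z=\frac{1+iw}{1-iw}.
\]
A real voltage $v$ corresponds to $z=e^{i\theta}$. We use the same letter for a function in either coordinate.

For $w\in\HH$ let $\Lor(w)$ be the law with density $\im w/(\pi|v-w|^2)$. For $w$ on the boundary it is the point mass at $w$, so deterministic voltages count as Lorentzian. The law is characterized by $\av{e^{in\theta}}=z^n$ for $n\ge1$. If $f$ is harmonic in $\HH$, continuous up to the real axis and $O(1+|w|^{1/2})$, the Poisson formula gives
\begin{equation}
\av{f(v)}=f(w)\qquad\text{for } v\sim\Lor(w).
\label{eq:mvp}
\end{equation}

\subsection{Effect of Cauchy noise}

By Eq.~\eqref{eq:mvp}, unit Cauchy noise acts on $f=z^n$ as $\av{f(v+C(t))}=f(v+it)$. Since $dz/dw=\frac i2(1+z)^2$, the derivative at $t=0$ is $-n(1+\cos\theta)e^{in\theta}$. Negative modes follow by conjugation. On smooth functions, the generator of the network is thus
\begin{equation}
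\mathcal G=\sum_k\big(b_k\partial_{\theta_k}-a_k\Lambda_k\big),\qquad
\begin{aligned}
b_k&=1-\cos\theta_k-g_k\sin\theta_k+(1+\cos\theta_k)\re q_k,\\
a_k&=(1+\cos\theta_k)\im q_k,
\end{aligned}
\label{eq:gen}
\end{equation}
where $\Lambda_ke^{in\theta_k}=|n|e^{in\theta_k}$, cf.~\cite{TP,PCP}.

Let $U$ be a function on the closed polydisc, with coordinates $z_k=r_ke^{i\theta_k}$. We denote by $P_kU$ the function that is harmonic in $z_k$ and equals $U$ for $|z_k|=1$. On the torus, $\Lambda_kU=\partial_{r_k}P_kU$.

\section{Observables and coupling terms}
\label{sec:obs}

\subsection{Firing rate and mean voltage}

The order parameters of neuron $j$ are $Z_{j,n}(t)=\av{e^{in\theta_j(t)}}$. Its spike count $n_j(t)$ is the net number of passages of $\theta_j$ through $\pi$ up to time $t$. At that point the noise vanishes and the drift equals $2$, and no jump crosses it. The firing rate is $R_j=\frac{d}{dt}\av{n_j}$, and $V_j$ is the principal value of $\av{v_j}$.

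We will count spikes with the following identity. Let $w$ be a finite solution of $\dot w=w^2-gw+q(t)$ on $[s,t]$ with $\im w\ge0$. For $\mu>0$, differentiating $\log(w+i\mu)$ gives
\begin{equation}
\int_s^t\im w\,dt'=\Big[\arg(w+i\mu)\Big]_s^t-\int_s^t\im\psi_\mu\,dt',\qquad
\psi_\mu=\frac{q-(g+i\mu)w}{w+i\mu}.
\label{eq:log}
\end{equation}
We have $|\psi_\mu|\le|q|/\mu+|g|+\mu$. Choosing $\mu^2=1+\sup|q|$ yields
\begin{equation}
\int_s^t\im w\,dt'\le\pi+(t-s)\Big(\sup|g|+2\sqrt{1+\sup|q|}\Big).
\label{eq:sqrt}
\end{equation}
Note also that $\psi_1=q(1+z)/(2i)-(g+i)(1-z)/2$ is a polynomial in $z$ and $q$.

\subsection{Signs of synapses and frustration}

The harmonic extension of a coupling function has the form
\[
F_{jk}(z)=F_{jk}^0+F_{jk}^+(z)+F_{jk}^-(\bar z),
\]
where $F^\pm_{jk}$ are holomorphic, vanish at $0$ and are smooth on the closed disc. We draw a \emph{positive} edge $k\to j$ if $F^+_{jk}\not\equiv0$, and a \emph{negative} edge if $F^-_{jk}\not\equiv0$. Both may be present. These signs are unrelated to excitation and inhibition.

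The sign of a directed walk is the product of the signs of its edges, and a walk of length zero is positive. The network is \emph{frustrated} if two walks with the same start and the same end have opposite signs. For strongly connected graphs, absence of frustration is balance in the sense of Harary~\cite{Harary}.

To measure frustration, let $J^\pm_{jk}$ be the largest modulus attained on the closed disc by the first or second derivative of $F^\pm_{jk}$. Put $J=J^++J^-$, and define matrices $W^\pm(t)$ and a function $\varphi(t)$ by
\begin{equation}
\dot W^\pm=2\big(J^+W^\pm+J^-W^\mp\big),\quad W^+(0)=\mathrm{Id},\quad W^-(0)=0,\qquad
\varphi=\max_j\sum_kW^+_{jk}W^-_{jk}.
\label{eq:phi}
\end{equation}
The entry $W^\pm_{jk}$ is a sum over the walks of sign $\pm$ from $k$ to $j$. A walk of length $m$ contributes $(2t)^m/m!$ times the product of its weights. Hence $\varphi$ is nondecreasing, and it vanishes identically if and only if the network is unfrustrated.

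\paragraph{Ordinary pulses.} A real nonconstant $F_{jk}$ produces edges of both signs. One such synapse already frustrates the network.

\paragraph{Pulses with conjugate noise.} Every smooth real pulse is the real part of a holomorphic function. Adding an imaginary constant makes its imaginary part nonnegative. For example, the pulse $\kappa(1-\cos\theta)$ is completed by the noise amplitude $|\kappa|-\kappa\sin\theta$. All edges are then positive. In this way every network with smooth pulses has an unfrustrated noisy version.

\paragraph{Gap junctions.} For $\varepsilon>0$ the function
\begin{equation}
G_\varepsilon(v)=\frac{v}{1-i\varepsilon v}=\frac{v}{1+\varepsilon^2v^2}+i\,\frac{\varepsilon v^2}{1+\varepsilon^2v^2}
\label{eq:G}
\end{equation}
is holomorphic in $\HH$. For $\varepsilon<1$ its real part is a multiple of $\sin\theta/(1+\cos\theta+\epsilon')$ with $\epsilon'=2\varepsilon^2/(1-\varepsilon^2)$, the usual regularized voltage~\cite{Ermentrout,Laing}. Its imaginary part is a multiple of the rectified Poisson pulse~\cite{GMP} of sharpness $(1-\varepsilon)/(1+\varepsilon)$. These two functions appear separately in~\cite{PCP}, and Eq.~\eqref{eq:G} shows that they are harmonic conjugates.

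\section{Finite-dimensional reduction}
\label{sec:red}

\subsection{Reduction of the order parameters}

In this section we show that frustration is the only source of error in Eq.~\eqref{eq:fre}. In disc coordinates that equation reads
\begin{equation}
\dot z_j=X_j=-\tfrac i2(1-z_j)^2+\tfrac{g_j}2(1-z_j^2)+\tfrac i2\,q_j\,(1+z_j)^2,
\label{eq:z}
\end{equation}
where $q_j$ is now evaluated on the polydisc. The maximum principle gives $\im q_j\ge0$ there. At $z_j=e^{i\theta_j}$ we find
\begin{equation}
X_j=z_j(ib_j-a_j),\qquad a_j\ge0,
\label{eq:bdry}
\end{equation}
so the closed polydisc is forward invariant. Along any solution, each $z_j$ obeys a Riccati equation whose flow is a M\"obius map of the disc into itself. A coordinate that is in the open disc therefore stays there. We write $\Psi(s,t;z)$ for the flow of Eq.~\eqref{eq:z} from time $s$ to time $t$. It is smooth in $z$ up to the boundary.

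\begin{theorem}\label{thm:error}
Let the initial voltages be independent with laws $\Lor(w_j(0))$, and let $z(t)$ be the corresponding solution of Eq.~\eqref{eq:z}. Let $K$ bound the row sums of $J$, and also all $|g_j|$ and $|q_j|$ on $[0,t]$ and on the closed polydisc. Then for all $j$ and $n\ge1$,
\[
\big|Z_{j,n}(t)-z_j(t)^n\big|\le n^2e^{(8+20K)t}\,\varphi(t).
\]
\end{theorem}

\begin{proof}
We follow the usual method for weak errors of mean-field limits, which evaluates the limiting flow along the random trajectory, see e.g.~\cite{Kolokoltsov}. For $f$ smooth on the closed polydisc, put $U(s,z)=f(\Psi(s,t;z))$. This function is constant along solutions of Eq.~\eqref{eq:z}. By Eq.~\eqref{eq:bdry}, on the torus it satisfies
\[
\partial_sU+\sum_k\big(b_k\partial_{\theta_k}-a_k\partial_{r_k}\big)U=0.
\]
Dynkin's formula with the generator~\eqref{eq:gen} now gives
\begin{equation}
\av{f(e^{i\theta(t)})}=(P_1\cdots P_NU)(0,z(0))
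+\int_0^t\sum_k\av{a_k\,\partial_{r_k}(U-P_kU)(s,e^{i\theta(s)})}ds.
\label{eq:dynkin}
\end{equation}

Write $\partial_+=\partial/\partial z_k$ and $\partial_-=\partial/\partial\bar z_k$, and let $u_k(s)=\sup_z|\partial_+\partial_-U(s,z)|$. The maximum principle gives $|U-P_kU|\le u_k(1-|z_k|^2)$. Hence $|\partial_{r_k}(U-P_kU)|\le2u_k$ on the torus. Each $P_k$ is a contraction in the supremum norm, and $a_k\le2K$. Therefore
\begin{equation}
\Big|\av{f(e^{i\theta(t)})}-f(z(t))\Big|\le\sum_ku_k(0)+4K\int_0^t\sum_ku_k(s)\,ds.
\label{eq:defect}
\end{equation}

It remains to estimate mixed derivatives of the flow. Regard $X_j$ as a polynomial in the two variables $z_j,q_j$. With $c=2+3K$, its derivatives satisfy
\[
|X_z|,|X_{zz}|\le c,\qquad |X_q|,|X_{zq}|\le2,\qquad X_{qq}=0.
\]
Fix the starting time, and let $\tau$ be the elapsed time. The first variations obey
\[
\tfrac{d}{d\tau}\partial_\pm\Psi_j=X_z\,\partial_\pm\Psi_j+X_q\,\partial_\pm q_j,\qquad
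|\partial_\pm q_j|\le\sum_l\big(J^+_{jl}|\partial_\pm\Psi_l|+J^-_{jl}|\partial_\mp\Psi_l|\big).
\]
Comparison with Eq.~\eqref{eq:phi} yields
\begin{equation}
|\partial_\pm\Psi_j|\le e^{c\tau}W^\pm_{jk},\qquad|\partial_\pm q_j|\le\tfrac12e^{c\tau}\dot W^\pm_{jk}.
\label{eq:first}
\end{equation}
For the mixed second variation we have
\begin{gather*}
\tfrac{d}{d\tau}\partial_+\partial_-\Psi_j=X_z\,\partial_+\partial_-\Psi_j+X_{zz}\,\partial_+\Psi_j\,\partial_-\Psi_j
+X_{zq}\big(\partial_+\Psi_j\,\partial_-q_j+\partial_-\Psi_j\,\partial_+q_j\big)+X_q\,\partial_+\partial_-q_j,\\
|\partial_+\partial_-q_j|\le\sum_lJ_{jl}\big(|\partial_+\partial_-\Psi_l|+|\partial_+\Psi_l|\,|\partial_-\Psi_l|\big).
\end{gather*}
No term $|\partial_\pm\Psi_l|^2$ appears, because $F_{jl}$ is harmonic.

Let $m_{jk}(\tau)=\sup_z|\partial_+\partial_-\Psi_j|$ and $S_{jk}=W^+_{jk}W^-_{jk}$. Using Eq.~\eqref{eq:first} we obtain the entrywise matrix inequality
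\[
m(\tau)\le\int_0^\tau\Big[(c+2J)m+e^{2c\tau'}\big((c+2J)S+\dot S\big)\Big]d\tau'.
\]
Let $\bar m$ be the largest row sum of $m$, and let $\lambda=c+2K$. Since the entries of $S$ are nondecreasing,
\[
\bar m(\tau)\le\lambda\int_0^\tau\bar m\,d\tau'+e^{2c\tau}(1+\lambda\tau)\varphi(\tau).
\]
Gronwall's inequality gives $\bar m(\tau)\le e^{2(c+\lambda)\tau}\varphi(\tau)=e^{(8+16K)\tau}\varphi(\tau)$.

Finally take $f=z_j^n$. Then $u_k\le n\,m_{jk}+n(n-1)e^{2c\tau}S_{jk}$, so $\sum_ku_k\le n^2e^{(8+16K)t}\varphi(t)$. We insert this in Eq.~\eqref{eq:defect} and use $1+4Kt\le e^{4Kt}$.
\end{proof}

\subsection{Exact equations for voltages and firing rates}

For $\varphi\equiv0$ the order parameters are exact. We now show that the spike counts are exact too, and we include quenched heterogeneity. To this end we replace $I_j$ by $I_j+\eta_j$, where $\eta_j\sim\Lor(i\Delta_j)$ with $\Delta_j\ge0$. The $\eta_j$ are independent of each other, of the noise and of the initial state, and averages now include them. We set $\Gamma_j=\gamma_j+\Delta_j$.

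\begin{theorem}\label{thm:exact}
Let the network be unfrustrated, and let the initial voltages be independent with laws $\Lor(w_j(0))$. Let $w(t)$ solve Eq.~\eqref{eq:fre} with $\Gamma_j$ in place of $\gamma_j$. Then $v_j(t)\sim\Lor(w_j(t))$ for all $j$ and $t\ge0$. If $w_j(0)$ is finite, and $\im w_j(0)>0$ or $\gamma_j>0$, then also
\[
V_j(t)+i\pi R_j(t)=w_j(t).
\]
\end{theorem}

\begin{proof}
Fix $j$, and call $k$ an ancestor if some walk leads from $k$ to $j$. All such walks have the same sign $\sigma_k$, and $\sigma_j=+1$. Put $\zeta_k=z_k$ if $\sigma_k=+1$, and $\zeta_k=\bar z_k$ otherwise. An edge $k\to l$ between ancestors has sign $\sigma_k\sigma_l$. Hence the equations~\eqref{eq:z} of the ancestors form a closed system that is holomorphic in $\zeta$.

Assume first that all $\Delta_k=0$. If $f$ is holomorphic in $\zeta$ and smooth on the closed polydisc, so is $U$. Thus $P_kU=U$ for every $k$, and Eq.~\eqref{eq:dynkin} becomes
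\begin{equation}
\av{f(e^{i\theta(t)})}=f(z(t)).
\label{eq:holo}
\end{equation}
The choice $f=z_j^n$ identifies the law of $v_j(t)$. Under the additional hypothesis, $w_j(t)\in\HH$ for all $t>0$, and so $V_j=\re w_j$.

To count spikes, consider the lifted phase $\Theta=\vartheta(v_j)+2\pi n_j$, where
\[
\vartheta(v)=2\arctan v=\pi-2\arg(v+i).
\]
The jumps of $\Theta$ are those of $\vartheta(v_j)$. As $\vartheta$ is bounded and harmonic, Eq.~\eqref{eq:mvp} shows that their compensator has rate $-\im q_j\sin\theta_j$. Adding the drift gives $b_j-\im q_j\sin\theta_j=-2\im\psi_1$, with $\psi_1$ evaluated at $v_j,q_j,g_j$. Consequently
\[
2\pi\av{n_j(t)}=2\Big[\av{\arg(v_j+i)}\Big]_0^t-2\int_0^t\im\av{\psi_1}ds.
\]
The first average is computed by Eq.~\eqref{eq:mvp}. The second is computed by Eq.~\eqref{eq:holo}, because $\psi_1$ is holomorphic in $\zeta$. Equation~\eqref{eq:log} then gives $\pi\av{n_j(t)}=\int_0^t\im w_j\,ds$.

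For general $\Delta_k$, condition on $\eta$ and apply what we have proved. Now let the $\eta_k$ range over the closed upper half-plane. The solution $z_j(t;\eta)$ is continuous in $\eta$, and it is holomorphic or antiholomorphic in each $\eta_k$ according to $\sigma_k$. Thus $z_j^n$ and $\int_0^t\im w_j\,ds$ are harmonic in each $\eta_k$. The first is bounded, and the second is $O(1+|\eta_j|^{1/2})$ by Eq.~\eqref{eq:sqrt}. By Eq.~\eqref{eq:mvp}, averaging them amounts to setting $\eta_k=i\Delta_k$.
\end{proof}

The theorem does not say that the neurons are independent. If all edges are positive, the same proof gives $\av{e^{i(\theta_j+\theta_k)}}=z_jz_k$, but it puts no such constraint on phase differences. For example, take $F_{jk}=g_{jk}G_\varepsilon$ with $g_{jk}\ge0$, and start from independent uniform phases. For $j\ne k$, Eq.~\eqref{eq:gen} gives
\[
\av{e^{i(\theta_j-\theta_k)}}-z_j\bar z_k=\frac{g_{jk}+g_{kj}}{(1+\varepsilon)^2}\,t+o(t).
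\]
Correlations thus build up at the full strength of the coupling, and yet they drop out of the firing rates.

\subsection{Frustrated networks}

Here we prove that in a frustrated network no other ansatz can replace the Lorentzian one. The question has to be posed for a family of stimuli, since a single trajectory is always one-dimensional.

A \emph{pulse} replaces one voltage $v_l$ by $\alpha v_l+\beta$, with $\alpha\ge0$ and $\beta$ real. For $\alpha>0$ this is the effect of brief changes of $g_l$ and $I_l$. For $\alpha=0$ it resets the neuron to $\beta$. A \emph{protocol} is a finite sequence of pulses at prescribed times. Let $\mathcal R_{j,n}\subset\mathbb C^n$ be the set of vectors $(Z_{j,1},\dots,Z_{j,n})$ reached at any time under any protocol. If the order parameters are locally Lipschitz functions of $d$ real variables, then every $\mathcal R_{j,n}$ has Hausdorff dimension at most $d$, however those variables evolve.

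\begin{theorem}\label{thm:converse}
Let $I_j,g_j$ be constant and $F_{jj}=\Delta_j=0$ for all $j$. Let the initial phases be independent and uniform. If the network is unfrustrated, then every $\mathcal R_{j,n}$ has Hausdorff dimension at most $2$. If it is frustrated, then there is a neuron $j$ such that $\mathcal R_{j,n}$ has Hausdorff dimension at least $n$ for every $n$.
\end{theorem}

\begin{proof}
Composition with a pulse preserves the class of functions in Eq.~\eqref{eq:holo}. By the Markov property, that equation therefore persists under any protocol, with the pulses acting on the $w_l$. This proves the first claim. Assume from now on that the network is frustrated.

\emph{Step 1: isolating a synapse.} For $k\ne l$, let $H_{lk}(v_k)$ be the value of $q_l$ when all voltages other than $v_k$ are zero. It differs from $F_{lk}$ by a constant. For $c\in[0,1]$ we define the \emph{gate} $k\to l$ of strength $c$ by
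\[
v_l\mapsto v_l+cY,\qquad Y\sim\Lor\big(H_{lk}(v_k)\big)\ \text{given the past},
\]
with all other voltages unchanged.

A gate is the limit as $\delta\to0$ of the following protocol. Multiply $v_l$ by $\delta$, and each $v_m$ with $m\ne k,l$ by $\sqrt\delta$. Wait for a time $c\delta$, and then undo the multiplications. To see this, note that during the wait the rescaled increments $[v(\delta s)-v(0)]/\delta$ solve an equation driven by the standard Cauchy processes $C_m(\delta s)/\delta$. Its coefficients converge locally uniformly to constants. For neuron $l$ these constants are $\re H_{lk}(v_k)$ and $\im H_{lk}(v_k)$. By stopping outside large balls, we conclude that the rescaled increments converge in law. So $v_l$ gains $cY$ in the limit, while the other voltages change by $O(\sqrt\delta)$ in probability.

The argument allows $c$ and the finite starting voltages to converge along with $\delta$. Hence, for any finite sequence of gates and pulses, the order parameters of the approximating protocols converge uniformly in the strengths. For fixed $\delta$ they are continuous in the strengths, by the Feller property.

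\emph{Step 2: sending a signal along a path.} Let $k=l_0\to\dots\to l_m=j$ be a simple path or a simple cycle, each of whose synapses carries only one sign. Reset the interior neurons to zero. Apply the gates along the path in order, the last with strength $c$ and the others with strength $1$. Just before the first gate apply $v_k\mapsto\alpha v_k+\beta$ with $\alpha>0$, and undo this just after it.

If $H$ is holomorphic or antiholomorphic, Eq.~\eqref{eq:mvp} shows that the mixture of $\Lor(H(v))$ over $v\sim\Lor(w)$ is $\Lor(H(w))$. The net effect on neuron $j$ is therefore
\begin{equation}
v_j\mapsto v_j+cY,\qquad Y\sim\Lor\big(B(\alpha v_k+\beta)\big),\qquad B=H_{l_ml_{m-1}}\circ\dots\circ H_{l_1l_0}.
\label{eq:signal}
\end{equation}
The function $B$ is bounded, continuous and nonconstant. It is holomorphic for a positive path and antiholomorphic for a negative one. If $k\ne j$, the voltage $v_k$ is unchanged. Equation~\eqref{eq:signal} also holds for a single synapse that carries both signs, with $B=H_{jk}$.

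\emph{Step 3: using frustration.} One of the following cases occurs.
\begin{enumerate}
\item[(a)] Some synapse $k\to j$ carries both signs. We put $A=B=H_{jk}$.
\item[(b)] Case (a) fails, and there is a negative simple cycle through some $j=k$. We take $B$ from this cycle and put $A(v)=v$.
\item[(c)] Cases (a) and (b) fail. Erasing cycles does not change signs, so there are simple paths of both signs from some $k$ to some $j\ne k$. We take $A$ from the positive path and $B$ from the negative one.
\end{enumerate}
Let $x=v_k(0)$, which has law $\Lor(i)$. In cases (a) and (c), reset $v_j$ to zero and send the signal $A$ with $\alpha=c=1$ and $\beta=0$. In case (b) do nothing. In each case $v_j$ now has law $\Lor(A(x))$ given $x$. Next send the signal $B$ a total of $n$ times, with parameters $(\alpha_p,\beta_p,c_p)$ for $p=1,\dots,n$.

Let $f(w)$ be a polynomial in $z$, and let $f'=df/dw$. Both $f'$ and $f''$ are bounded on the closed half-plane. By Eq.~\eqref{eq:mvp}, the $p$th signal changes $\av{f(v_j)}$ by
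\[
c_p\av{f'(v_j)B(\alpha_pv_k+\beta_p)}+O(c_p^2),
\]
where the voltages are taken just before that signal. As $c=(c_1,\dots,c_n)\to0$, these voltages converge in probability to their values before the first signal $B$. We obtain
\begin{equation}
\av{f(v_j)}_c=\av{f(v_j)}_0+\sum_pc_pT_f(\alpha_p,\beta_p)+o(|c|),\qquad
T_f(\alpha,\beta)=\int h(x)B(\alpha x+\beta)\,dx,
\label{eq:lin}
\end{equation}
where $h(x)=f'(A(x))/[\pi(1+x^2)]$.

\emph{Step 4: $T_f\equiv0$ only for constant $f$.} We use two standard facts about the spectrum of a bounded function $B$, that is, the support of its Fourier transform. First, if $h\in L^1$ and $\int h(x)B(x+\beta)\,dx=0$ for all $\beta$, then $\tilde h(\xi)=\int h(x)e^{i\xi x}dx$ vanishes on the spectrum~\cite[Thm.~9.3]{Rudin}. Second, the spectrum lies in $[0,\infty)$ if and only if the harmonic extension of $B$ is holomorphic.

Suppose that $T_f\equiv0$. In all three cases $B$ is not holomorphic, so its spectrum contains a negative number. Varying $\alpha$ shows that $\tilde h(\xi)=0$ for all $\xi\le0$. In case (a) the spectrum also contains a positive number, so $\tilde h\equiv0$. In cases (b) and (c) the function $f'\circ A$ is bounded and holomorphic. Equation~\eqref{eq:mvp} then gives $\tilde h(\xi)=e^{-\xi}\tilde h(0)=0$ for $\xi\ge0$. So $h\equiv0$ in every case. The rational function $f'$ vanishes on the infinite set $A(\mathbb R)$, and $f$ is constant.

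\emph{Step 5: dimension.} By Step 4, the functions $T_f$ for $f=z,\dots,z^n$ are linearly independent. Choose the $(\alpha_p,\beta_p)$ so that the matrix of their values is invertible. By Eq.~\eqref{eq:lin} there is then a real affine map $\Pi:\mathbb C^n\to\mathbb R^n$ with
\[
\Pi(Z_{j,1},\dots,Z_{j,n})=c+o(|c|).
\]
Let $c$ range over the ball of radius $r$ centered at $(2r,\dots,2r)$. Take $r$ small, and then $\delta$ small. The actual protocols of Step 1, followed by $\Pi$, define a continuous map on this ball that differs from the identity by at most $r/2$. By Brouwer's theorem its image contains a ball of radius $r/2$. Thus $\Pi(\mathcal R_{j,n})$ has interior points, and the claim follows.
\end{proof}

If all $\gamma_k>0$, the frustrated case holds for every initial state. One resets all voltages to zero, waits for a time $\delta$ and multiplies $v_k$ by $1/\delta$. As in Step 1, this produces a nondegenerate Lorentzian voltage in the limit, which a pulse turns into $\Lor(i)$.

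\section{Lorentzian states and their stability}
\label{sec:stab}

An arbitrary initial law, correlated or not, is a mixture of deterministic states. For an unfrustrated network, Theorem~\ref{thm:exact} therefore gives the whole transient as
\begin{equation}
Z_{j,n}(t)=\av{\Psi_j(0,t;e^{i\theta(0)})^n},
\label{eq:mix}
\end{equation}
where the flow is taken with $\Gamma_j$ in place of $\gamma_j$. We now show that this mixture approaches a single Lorentzian state, at a rate independent of $N$.

\begin{theorem}\label{thm:stab}
Let the network be unfrustrated, with $\Gamma_j\ge\Gamma>0$ for all $j$. Suppose that $|g_j|,|q_j|\le K$ in Eq.~\eqref{eq:z} for all times, with $\Gamma_j$ in place of $\gamma_j$. There are $C$ and $\rho<1$, depending only on $K$ and $\Gamma$, such that for every initial law and every solution $z(t)$ in the closed polydisc,
\[
|Z_{j,n}(t)-z_j(t)^n|\le Cn\rho^t.
\]
\end{theorem}

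\begin{proof}
As in the stability analysis of~\cite{PCP}, we follow $D=1-|z_j|^2$. Equation~\eqref{eq:z} gives
\[
\dot D\ge\Gamma|1+z_j|^2-C_1D,\qquad|\dot z_j+2i|\le C_1|1+z_j|,
\]
with $C_1$ depending only on $K$. Integrate $\dot z_j$ against $\sin\pi(t-s)$ over $[s,s+1]$. After an integration by parts, the second inequality yields
\[
\frac4\pi\le(C_1+\pi)\int_s^{s+1}|1+z_j|\,dt.
\]
The first inequality and the Cauchy-Schwarz inequality now bound $D(s+1)$ from below. Hence $|\Psi_j(s,s+1;z)|<\rho$ on the closed polydisc, for some $\rho=\rho(K,\Gamma)<1$.

The function $\Psi_j/\rho$ maps the polydisc into the disc and is holomorphic in $\zeta$. By the Schwarz-Pick lemma, it does not increase the largest of the hyperbolic distances between corresponding coordinates. These distances are the same in $z$ and in $\zeta$. Multiplication by $\rho$ contracts hyperbolic distances by at least the factor $\rho$. So after one time unit any two solutions are a bounded distance apart, and each further unit reduces that distance by the factor $\rho$. The claim follows from Eq.~\eqref{eq:mix}.
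\end{proof}

Under these bounds an unfrustrated network forgets its initial state uniformly in its size. Multistability in the thermodynamic limit therefore requires frustration.

\section{Gap junctions and global coupling}
\label{sec:ex}

\subsection{Gap junctions on an arbitrary graph}

Let $g_{jk}\ge0$ be any conductances, and put $g_j=\sum_kg_{jk}$ and $F_{jk}=g_{jk}G_\varepsilon$. All edges are positive, so Theorem~\ref{thm:exact} applies. As $\varepsilon\to0$, Eq.~\eqref{eq:fre} tends to
\begin{subequations}\label{eq:gap}
\begin{align}
\dot R_j&=\frac{\Gamma_j}{\pi}+2R_jV_j+\sum_kg_{jk}(R_k-R_j),\\
\dot V_j&=V_j^2-\pi^2R_j^2+I_j+\sum_kg_{jk}(V_k-V_j).
\end{align}
\end{subequations}

To justify the limit, let all $\Gamma_j>0$, and take finite initial data with $R_j(0)\ge0$. The first equation keeps $R_j>0$ for $t>0$. The function $M(w)=(1+|w|^2)/\im w$ is convex on $\HH$ and has compact sublevel sets. The uncoupled terms contribute at most $|I_j-1|M+2\Gamma_j$ to the derivative of $M(w_j)$. By convexity, the coupling contributes at most $\sum_kg_{jk}[M(w_k)-M(w_j)]$. Thus $\max_jM(w_j)$ cannot blow up, and Eqs.~\eqref{eq:gap} have a global solution.

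Since $G_\varepsilon(w)\to w$ locally uniformly, the solutions of Eq.~\eqref{eq:fre} converge to this one on bounded time intervals. So do the voltage laws and, under the hypothesis of Theorem~\ref{thm:exact}, the firing rates.

The limit has a simple interpretation. During a spike $dt\approx dv/v^2$, and $\int\im G_\varepsilon(v)\,v^{-2}dv=\pi$. Each spike of neuron $k$ thus gives neuron $j$ a Cauchy kick of half-width $\pi g_{jk}$, in addition to the gap junction current. We do not construct this limiting process here.

\subsection{Sampled gap junctions without noise}

The half-width $\pi g_{jk}$ looks like a special choice. We now show that Eqs.~\eqref{eq:gap} also arise in a deterministic network where nothing is adjusted. Let $(Lv)_j=\sum_kg_{jk}(v_j-v_k)$ and $h>0$, and consider
\begin{equation}
\dot v_j=v_j^2+I_j(t)+\eta_j,\qquad v\mapsto e^{-hL}v\quad\text{at } t=h,2h,\dots
\label{eq:split}
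\end{equation}
Spikes pass through infinity as usual. This is the Lie-Trotter splitting of the standard QIF network with unregularized gap junctions.

\begin{theorem}\label{thm:split}
Let the initial voltages be given real numbers, and let $\eta_j\sim\Lor(i\Delta_j)$ be independent with $\Delta_j>0$. Then the dynamics~\eqref{eq:split} is almost surely well defined. Let $w^h(t)$ solve the same equations with $\eta_j=i\Delta_j$. For every $N$, $L$ and $h$,
\[
v_j(t)\sim\Lor(w^h_j(t)),\qquad\pi\av{n_j(t)}=\int_0^t\im w_j^h\,ds.
\]
As $h\to0$, $w^h$ converges on bounded time intervals to the solution of Eqs.~\eqref{eq:gap} with $\Gamma_j=\Delta_j$.
\end{theorem}

\begin{proof}
Let $w(t;\eta)$ solve Eq.~\eqref{eq:split} with $\eta\in\HH^N$. The matrix $e^{-hL}$ is stochastic and so preserves $\HH^N$. Thus $w(t;\eta)\in\HH^N$ for $t>0$, and it is holomorphic in $\eta$.

Between coupling times each voltage undergoes a M\"obius map whose coefficients are entire in $\eta_j$. By induction, the voltages at the coupling times and at a fixed time $t$ are quotients of entire functions, with denominators that do not vanish on $\HH^N$. The real zeros of these denominators form a null set. For real $\eta$ outside it, the dynamics is defined up to time $t$, and the trajectory is continuous in $\eta$ as a curve on the Riemann sphere.

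For such $\eta$, apply Eq.~\eqref{eq:log} with $\mu=1$ to $w_j(\,\cdot\,;\eta+i\delta)$ on each interval between coupling times. Here $i\delta$ is added to every component. As $\delta\to0$, the right side tends to its value on the real trajectory. On that trajectory $\arg(v_j+i)$ has derivative $\im\psi_1$ between spikes, and it jumps by $\pi$ at each spike. Hence
\[
\int_0^t\im w_j(s;\eta+i\delta)\,ds\to\pi n_j(t),\qquad z_j(t;\eta+i\delta)^n\to e^{in\theta_j(t)}.
\]
By Eq.~\eqref{eq:sqrt}, both left sides are $O(1+|\eta_j|^{1/2})$, uniformly for $\delta\le1$ and for $\eta$ in the closed half-planes. By Eq.~\eqref{eq:mvp}, their averages equal their values at $\eta=i\Delta$. Dominated convergence proves the two formulas.

Finally, the splitting is a consistent one-step method for Eqs.~\eqref{eq:gap}. Their vector field is locally Lipschitz and their solution is global, so the method converges.
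\end{proof}

Suppose that all neurons share the same $I_j$, $\Delta_j$ and initial voltage. Then all $w^h_j$ coincide, and the coupling drops out. The disorder-averaged firing rate is exactly that of uncoupled neurons, on every graph and for every conductance.

In contrast, the established equations for $g_{jk}=g/N$ contain an additional term $-gR$ in $\dot R$~\cite{Laing,Pietras19,PCP}. They describe the limit in which $N\to\infty$ before the regularization of the spike is removed. The averages of system~\eqref{eq:split} do not converge to them, in whatever order $N\to\infty$ and $h\to0$.

Heuristically, sampling a spike $v\approx1/(t_0-t)$ transmits the charge $\sum_mh/(t_0-mh)=\pi\cot(\pi t_0/h)$ per unit conductance. If $t_0$ is uniform modulo $h$, this charge is Lorentzian with half-width $\pi$. Sampling thus generates the conjugate noise by itself.

\subsection{Global coupling with and without local circuits}

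We return to Theorem~\ref{thm:error}, with $\Delta_j=0$, and assume that $K$ also bounds the column sums of $J$. Entrywise,
\[
W^-(t)\le e^{2tJ}-e^{2tJ^+}=2\int_0^te^{2(t-s)J}J^-e^{2sJ^+}ds.
\]
The row sums of $W^+$ are at most $e^{2Kt}$. It follows that
\begin{equation}
\varphi(t)\le2t\,e^{4Kt}\max_{j,k}J^-_{jk}.
\label{eq:weak}
\end{equation}
For Eq.~\eqref{eq:fre} to be accurate, only the negative edges have to be weak.

Consider first identical neurons with $F_{jk}=F/N$ for all $j,k$, where $F$ is real and smooth. All $z_j$ then solve the same Riccati equation. The sums $N^{-1}\sum_jz_j^n$ obey the hierarchy of order parameters that was reduced to six dimensions in~\cite{PCP}. By Eq.~\eqref{eq:weak}, that six-dimensional system gives the averaged order parameters of the finite noisy network with error $O(n^2/N)$ on bounded time intervals. This is uniform over the initial voltages, when the system is initialized with their empirical distribution.

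The same error bound holds for Eq.~\eqref{eq:fre} if we add holomorphic couplings of order one on any graph of bounded degree. In the thermodynamic limit, Eq.~\eqref{eq:fre} thus gives the exact voltage laws of networks that combine global chemical synapses with strong local circuits.

\section{Discussion \& Conclusion}
\label{sec:disc}

Within the class~\eqref{eq:model}, neither infinite size nor all-to-all connectivity is needed for the Lorentzian ansatz. Its error comes from pairs of walks that carry the fluctuations of one neuron to another with opposite signs. The thermodynamic limit makes the weight of such pairs small, and in an unfrustrated network there are none. Theorem~\ref{thm:converse} shows that, without self-coupling, unfrustrated networks are the only finite ones whose response to individual pulses has an exact finite-dimensional description.

The results have several limits. They concern averages over noise and disorder, and they do not describe single trials or correlations of phase differences. In continuous time, exactness requires a specific relation between the mean and the noise of each synapse, and we do not claim that biological synapses satisfy it. The converse uses stimuli addressed to individual neurons, so it leaves open the case where only a common input can be varied. Theorems~\ref{thm:error}--\ref{thm:stab} assume smooth coupling functions and do not cover ordinary Dirac pulses.

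The solvable networks provide reference cases with strong correlations and arbitrary architecture, against which closure schemes and simulations can be tested. Theorem~\ref{thm:split} gives one such test: a natural time discretization of unregularized gap junctions changes the averaged firing-rate equations by a term that survives as the time step tends to zero. A next step would be to use the exact identity~\eqref{eq:dynkin} to compute the leading corrections in weakly frustrated networks.

\end{document}
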